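\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathscr{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Diag}{\operatorname{Diag}}

\title{\LARGE\bf A Short Proof of Robust Boundary Stabilization\\
for Markov-Jumping Hyperbolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Zhang, Auriol and Yu on $4\times4$ linear hyperbolic PDEs whose parameters follow a finite Markov chain. The theorem states that a nominal backstepping controller achieves mean-square exponential stability when the expected parameter mismatch stays below a threshold. We assume that the nominal kernel is Lipschitz, as the original proof implicitly does, or just that the nominal couplings are continuous. A one-line inequality shows that every mode the chain visits is close to the nominal one. One deterministic energy estimate then gives decay along almost every path. Our threshold is the product of a constant of the nominal system and a constant of the chain, and does not depend on the values of the modes. For homogeneous chains, an example shows that this dependence on the chain is optimal up to a constant factor. In particular, the threshold cannot depend on the transition rates only through their upper bound.
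\end{abstract}

\section{Introduction}

Coupled hyperbolic partial differential equations (PDEs) describe open channels and road traffic, where the actuator usually sits at the boundary~\cite{bc,byk}. Backstepping provides stabilizing feedback laws for such systems when the coefficients are known~\cite{cvkb,dvk}. When the coefficients jump at random, one wants to know whether a feedback computed for nominal values still works.

Wang et al.~\cite{wwl} and Zhang and Prieur~\cite{zp} studied hyperbolic systems with Markov jumps through matrix inequalities. Prieur et al.~\cite{pgw} applied Lyapunov functionals to deterministic switching, and Auriol and Di Meglio~\cite{ad} applied them to a backstepping controller with uncertain parameters. Auriol et al.~\cite{apk} considered $2\times2$ systems whose random parameters are close to the nominal ones on average. Zhang, Auriol and Yu~\cite[Theorem~1]{zay} stated the $4\times4$ result that is our subject; see also~\cite{zyap,zayno}. Their argument uses a mode-dependent Lyapunov functional, its infinitesimal generator, the Kolmogorov equation and Dynkin's formula.

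The work closest to our method is that of Zhang, Cao, Yu and Liu~\cite{zcyl}. For a $2\times2$ system with input delay and no reflection at the actuated end, they obtained pathwise decay from a mode-independent functional. They assume a bound on the mismatch of the \emph{worst} mode, and describe this as the cost of using a common functional. We use a functional of the same form and concatenate estimates across jumps as they do.

The main observation of this paper is that a common functional already proves the theorem under the \emph{averaged} hypothesis. Each visited state has, at some time, a probability bounded below by a constant of the chain, so its mismatch is controlled by the expected mismatch. This removes all four tools listed above. We also shorten the deterministic step. All perturbations are absorbed in one inequality, in place of the term-by-term Young inequalities of~\cite{zayno,zcyl}, and the inverse backstepping transformation is never used.

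The statement in~\cite{zay} asserts that a threshold exists for the given system and chain. We prove this statement, with almost sure decay at any prescribed rate. The argument in~\cite{zay} goes on to propose a value of the threshold that involves the transition rates only through their upper bound. We show that no such value is valid in general, so the dependence on the chain in our proof cannot be removed.

Section~II describes the system. Section~III recalls the controller and states the theorem, which is proved in Section~IV. Section~V contains the example on sharpness and is not needed for the proof. The Appendix treats the regularity of the kernel.

\section{Problem Statement}

The state is $w=(u,v)$, with $u(x,t)\in\mathbb{R}^3$ and $v(x,t)\in\mathbb{R}$ for $x\in[0,1]$ and $t\ge0$. A \emph{mode} is a list
$\X=(\Lambda^+,\mu,\Sigma^{++},\Sigma^{+-},\Sigma^{-+},Q,R)$.
Here $\Lambda^+=\Diag\{\lambda_1,\lambda_2,\lambda_3\}$, the speeds $\lambda_i$ and $\mu$ are positive, the couplings $\Sigma$ are bounded measurable functions of $x$, $Q\in\mathbb{R}^{3\times1}$ and $R\in\mathbb{R}^{1\times3}$. In the mode $\X$ the system is
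\begin{gather}
w_t+\Lambda w_x=\Theta(x)w,\qquad
\Lambda=\begin{bmatrix}\Lambda^+&0\\0&-\mu\end{bmatrix},\quad
\Theta=\begin{bmatrix}\Sigma^{++}&\Sigma^{+-}\\ \Sigma^{-+}&0\end{bmatrix},
\label{sys}\\
u(0,t)=Qv(0,t),\qquad v(1,t)=Ru(1,t)+U(t),\label{bc}
\end{gather}
where $U$ is the control. We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\|w\|$ for the $L^2(0,1)$ norm, and $p(t)=\|w(\cdot,t)\|^2$. For lists, $\|\X\|^2$ is the sum of the squared norms of the seven entries, with a supremum over $x$ for the couplings.

The active mode is $\X(t)=\X_{\sigma(t)}$, where $\X_1,\dots,\X_r$ are modes and $\sigma$ is a right-continuous Markov chain on $\{1,\dots,r\}$. Its initial state may be fixed or random. Its transition rates $\tau_{ij}$ may depend on time and are bounded by $\tau^\star>0$. Almost every path therefore has finitely many jumps in bounded time. We define
\begin{equation}
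\kappa_j=\sup_{t>0}\Prob(\sigma(t)=j),\qquad
J=\{j:\kappa_j>0\},\qquad
\kappa=\min_{j\in J}\kappa_j>0.\label{kappa}
\end{equation}
These quantities depend on the law of $\sigma$ and not on $\X_1,\dots,\X_r$.

\section{Backstepping Controller Design}

We fix a nominal mode $\X_0$, which need not be one of $\X_1,\dots,\X_r$. Its entries carry the index $0$.

\subsection{Backstepping transformation}

Let $k=(K,k_4)$, with $K=(k_1,k_2,k_3)$, be a row vector of functions on $\mathcal{T}=\{0\le\xi\le x\le1\}$. As in~\cite{dvk,zay}, we transform $w$ into
\begin{equation}
z=(u,\beta),\qquad \beta(x)=v(x)-\int_0^xk(x,\xi)w(\xi)\dd\xi.\label{back}
\end{equation}
To a mode $\X$ we associate the three functions
\begin{equation}
\begin{aligned}
f_1(x)&=\Sigma^{-+}(x)+K(x,x)(\Lambda^++\mu I_3),\\
f_2(x)&=\mu k_4(x,0)-K(x,0)\Lambda^+Q,\\
f_3(x,\xi)&=\mu k_x(x,\xi)-k_\xi(x,\xi)\Lambda-k(x,\xi)\Theta(\xi).
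\end{aligned}\label{f}
\end{equation}
The nominal kernel is defined by equations (11)--(14) of~\cite{zay}, which read
\begin{equation}
f_1=0,\quad f_2=0,\quad f_3=0\qquad\text{for }\X=\X_0.\label{ker}
\end{equation}
The regularity of the data is left implicit in~\cite{zay}, but Lemma~2 there uses bounded derivatives of $k$. In the main text we accordingly take $k$ to be Lipschitz, with $f_3=0$ understood almost everywhere. The Appendix shows that such a kernel exists when $\Theta_0$ is $C^1$, and extends the proof to every continuous $\Theta_0$.

\subsection{Nominal control law and Lyapunov functional}

The controller of~\cite{zay} is
\begin{equation}
U(t)=-R_0u(1,t)+\int_0^1k(1,\xi)w(\xi,t)\dd\xi.\label{U}
\end{equation}
Let $\ell=\frac12\min\{1,\lambda_1^0,\lambda_2^0,\lambda_3^0,\mu_0\}$. In a mode with $\|\X-\X_0\|\le\ell$, all speeds are at least $\ell$. Fix $M>\sup|k|$ that also bounds $\mu$, $Q^\T\Lambda^+Q$ and $\sup|\Theta|$ in all such modes. Given a decay rate $\zeta>0$, set
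\begin{equation}
a=\frac{M+1}{\ell},\qquad
\nu=\max\Big\{4M^2,\ \frac{4M+4+\zeta}{\ell}\Big\},\label{const}
\end{equation}
and define
\begin{equation}
V(w)=\int_0^1z^\T Dz\dd x,\qquad
D(x)=\Diag\{\e^{-\nu x}I_3,\ a\e^{\nu x}\}.\label{V}
\end{equation}

To compare $V$ with the $L^2$ norm we use Bielecki's device~\cite{bie}: a Volterra operator is small in an exponentially weighted norm. Put $\|w\|_\nu^2=\int_0^1\e^{-\nu x}|w|^2\dd x$. The Cauchy--Schwarz inequality gives $|z(x)-w(x)|^2\le M^2\int_0^x|w|^2\dd\xi$. Hence $\|z\|\le(1+M)\|w\|$ and, by Fubini's theorem,
\[
\|z-w\|_\nu^2\le\frac{M^2}{\nu}\|w\|_\nu^2\le\frac14\|w\|_\nu^2 .
\]
Thus $\|w\|_\nu\le2\|z\|_\nu$. Since $a\ge1$, it follows that
\begin{equation}
\e^{-\nu}\|w\|^2\le\|w\|_\nu^2\le4V(w)\le4a\e^{\nu}(1+M)^2\|w\|^2.\label{equiv}
\end{equation}

\subsection{Mean-square exponential stabilization}

In a fixed mode, the closed loop is $\dot w=\mathcal{A}w$, where $\mathcal{A}w=-\Lambda w_x+\Theta w$. The domain of $\mathcal{A}$ consists of the $w\in H^1(0,1)$ with
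\begin{equation}
u(0)=Qv(0),\qquad v(1)=(R-R_0)u(1)+\int_0^1k(1,\xi)w(\xi)\dd\xi.\label{dom}
\end{equation}
For a diagonal $C^1$ weight $H$ and $y\in H^1(0,1)$, integration by parts gives
\begin{equation}
-2\int_0^1y^\T H\Lambda y_x\dd x
=\int_0^1y^\T H'\Lambda y\dd x-\big[y^\T H\Lambda y\big]_0^1.\label{ibp}
\end{equation}
Well-posedness is standard. We include a proof because~\eqref{dom} is nonlocal.

\begin{lem}\label{lemwp}
In every mode, $\mathcal{A}$ generates a strongly continuous semigroup on $L^2(0,1)$.
\end{lem}
\begin{proof}
We use the Lumer--Phillips theorem~\cite[Ch.~1, Theorems~4.3 and~4.6]{pazy}: if an operator $B$ in a Hilbert space satisfies $\langle Bw,w\rangle\le0$ on its domain and $I-B$ is onto, then $B$ is densely defined and generates a contraction semigroup.

Take the inner product $\int_0^1y^\T Hw\dd x$ with $H=\Diag\{(1+bx)I_3,\ 1+b(1-x)\}$. For $w$ in the domain, the boundary term in~\eqref{ibp} is
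\[
Q^\T\Lambda^+Q\,v(0)^2+\mu v(1)^2-(1+b)\big(\mu v(0)^2+u(1)^\T\Lambda^+u(1)\big).
\]
By~\eqref{dom}, this is at most $2\mu M^2\|w\|^2$ when $b$ is large. So $B=\mathcal{A}-\omega I$ satisfies $\langle Bw,w\rangle\le0$ for large $\omega$, and $I-B$ is injective. For $g\in L^2$, the equation $(I-B)w=g$ is a linear ordinary differential equation, whose solutions are parametrized by $w(0)\in\mathbb{R}^4$. The conditions~\eqref{dom} are four linear equations for $w(0)$. Their homogeneous version has only the zero solution, by injectivity, so they are solvable.
\end{proof}

The stochastic solution is obtained by running these semigroups one after another along the path of $\sigma$, with $w$ continuous in $L^2$ at the jumps. We can now state the result.

\begin{thm}\label{main}
Suppose that the nominal kernel is Lipschitz or that $\Theta_0$ is continuous, and let $\zeta>0$. There exist $\delta,\varsigma>0$, depending only on the nominal design and on $\zeta$, such that the following holds with $\epsilon^\star=\delta\kappa$. For any modes $\X_1,\dots,\X_r$, if
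\begin{equation}
\E\big(\|\X(t)-\X_0\|\big)\le\epsilon^\star\qquad\text{for all }t>0,\label{hyp}
\end{equation}
then, almost surely, every solution of~\eqref{sys}--\eqref{bc} with the control law~\eqref{U} and initial state in $L^2$ satisfies
\begin{equation}
p(t)\le\varsigma\e^{-\zeta t}p(0)\qquad\text{for all }t\ge0.\label{path}
\end{equation}
In particular, the closed loop is mean-square exponentially stable:
\begin{equation}
\E\big(p(t)\mid p(0),\X(0)\big)\le\varsigma\e^{-\zeta t}p(0).\label{ms}
\end{equation}
\end{thm}

Theorem~1 of~\cite{zay} is the implication from~\eqref{hyp} to~\eqref{ms} for some positive $\epsilon^\star$, $\varsigma$ and $\zeta$.

\section{Lyapunov Analysis}

The first two subsections are deterministic. We fix a mode $\X$ with $d=\|\X-\X_0\|\le\ell$ and a solution that starts in the domain of $\mathcal{A}$. This solution stays in the domain and is $C^1$ in time with values in $L^2$. We omit $t$ and write
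\[
N^2=\|w\|^2+v(0)^2+|u(1)|^2 .
\]

\subsection{Target system in a fixed mode}

\begin{lem}\label{lemtarget}
The transformed state satisfies $\beta(0)=v(0)$ and
\begin{equation}
z_t+\Lambda z_x=\begin{bmatrix}\Sigma^{++}u+\Sigma^{+-}v\\ F\end{bmatrix},
\qquad \|F\|+|\beta(1)|\le c\,d\,N,\label{target}
\end{equation}
where $c>0$ depends only on the nominal design.
\end{lem}
\begin{proof}
The first three rows are those of~\eqref{sys}. Differentiating~\eqref{back} gives
\[
\beta_t=v_t-\int_0^xk\,(\Theta w-\Lambda w_\xi)\dd\xi,\qquad
\beta_x=v_x-k(x,x)w(x)-\int_0^xk_xw\dd\xi .
\]
We integrate the term in $w_\xi$ by parts and use $u(0)=Qv(0)$ to obtain
\begin{equation}
F=\beta_t-\mu\beta_x=f_1(x)u(x)+f_2(x)v(0)+\int_0^xf_3(x,\xi)w(\xi)\dd\xi.\label{F}
\end{equation}
By~\eqref{f}, each $f_i$ is a polynomial in the entries of $\X$ whose coefficients are bounded on $\mathcal{T}$. By~\eqref{ker}, it vanishes at $\X_0$. So for $d\le\ell$ it is bounded by a constant times $d$. Finally, $\beta(1)=(R-R_0)u(1)$ by~\eqref{dom}.
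\end{proof}

\subsection{Derivative of the Lyapunov functional}

Define
\begin{equation}
\varepsilon=\frac{\ell\,\e^{-2\nu}}{a(3M+2)}<1,\qquad
\delta=\min\{\ell,\ \varepsilon/c\}.\label{delta}
\end{equation}

\begin{lem}\label{lemdecay}
In a mode with $d\le\delta$, every solution with initial state in $L^2$ satisfies $V(w(t))\le\e^{-\zeta t}V(w(0))$.
\end{lem}
\begin{proof}
Since $V$ is continuous on $L^2$ and the domain of $\mathcal{A}$ is dense, we may assume that the solution starts in the domain. By~\eqref{target} and~\eqref{ibp},
\[
\dot V=\int_0^1z^\T D'\Lambda z\dd x
+2\int_0^1\e^{-\nu x}u^\T(\Sigma^{++}u+\Sigma^{+-}v)\dd x
+2a\int_0^1\e^{\nu x}\beta F\dd x
-\big[z^\T D\Lambda z\big]_0^1 .
\]
The first term is at most $-\nu\ell V$. The second is at most $2M\|u\|_\nu\|w\|_\nu\le4MV$, by~\eqref{equiv}. The third is at most $2a\e^\nu(1+M)\|w\|\|F\|$. The last is
\[
(Q^\T\Lambda^+Q-a\mu)v(0)^2-\e^{-\nu}u(1)^\T\Lambda^+u(1)+a\e^\nu\mu\,\beta(1)^2 .
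\]
With the choices~\eqref{const}, these add up to
\[
\dot V+\zeta V\le-\Big(4V+v(0)^2+\ell\e^{-\nu}|u(1)|^2\Big)
+a\e^\nu\Big(M\beta(1)^2+2(1+M)\|w\|\|F\|\Big).
\]
The first bracket is at least $\ell\e^{-\nu}N^2$, by~\eqref{equiv}. Lemma~\ref{lemtarget} gives $\|F\|+|\beta(1)|\le\varepsilon N$, so the second bracket is at most $(3M+2)\varepsilon N^2$. By~\eqref{delta}, $\dot V+\zeta V\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

For every $j\in J$, the hypothesis~\eqref{hyp} gives
\begin{equation}
\kappa\,\|\X_j-\X_0\|
\le\sup_{t>0}\,\Prob(\sigma(t)=j)\,\|\X_j-\X_0\|
\le\sup_{t>0}\,\E\big(\|\X(t)-\X_0\|\big)\le\delta\kappa.\label{key}
\end{equation}
So Lemma~\ref{lemdecay} applies to every mode indexed by $J$. Almost surely, $\sigma(t)\in J$ for all positive rational $t$, and then for all $t\ge0$ by right continuity.

The functional $V$ does not depend on the mode, so $V(w(t))$ is continuous at the jumps. Applying Lemma~\ref{lemdecay} between consecutive jumps yields $V(w(t))\le\e^{-\zeta t}V(w(0))$ for all $t\ge0$. By~\eqref{equiv}, this gives~\eqref{path} with $\varsigma=4a\e^{2\nu}(1+M)^2$. Taking conditional expectations gives~\eqref{ms}.\hfill$\square$

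\begin{rem}
The constant $\kappa$ is often easy to bound. Right continuity gives $\kappa\ge\min_j\Prob(\sigma(0)=j)$, which is $0.02$ in the simulation of~\cite{zay}. For an irreducible homogeneous chain with stationary law $\pi$, we have $\kappa\ge\min_j\pi_j$ for every initial law. If~\eqref{hyp} is required for every deterministic initial state, one can take $\epsilon^\star=\delta$, because letting $t\downarrow0$ then replaces~\eqref{key}.
\end{rem}

\section{Sharpness of the Threshold}

Inequality~\eqref{key} shows that our threshold excludes distant modes even when they are rare. The next result shows that a threshold chosen before the modes must have this order of magnitude. The mechanism is familiar from finite-dimensional jump systems~\cite{cft}: the second moment diverges if it grows in some mode faster than the chain leaves that mode.

\begin{prop}\label{sharp}
Fix a nominal design as in Theorem~\ref{main}, and fix $r$ and $\tau^\star$. There is a mode $\X_*$, differing from $\X_0$ only in $Q$ and $R$, with the following property. Take any homogeneous chain on $r$ states with rates at most $\tau^\star$, and any $j\in J$. Set $\X_j=\X_*$ and $\X_i=\X_0$ for $i\ne j$. Then
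\[
\sup_{t>0}\E\big(\|\X(t)-\X_0\|\big)=C_*\kappa_j,\qquad C_*=\|\X_*-\X_0\|,
\]
and $\E(p(t))\to\infty$ for some deterministic initial state $w^0\in L^2$.
\end{prop}
\begin{proof}
The equality is immediate from~\eqref{kappa}. Let $s=r\tau^\star$ and consider the row vectors $\psi=(\psi^+,\psi_4)$ that solve
\[
\psi'\Lambda_0+\psi\Theta_0+k(1,\cdot)=s\psi,\qquad \mu_0\psi_4(1)=1 .
\]
They form an affine space of dimension three on which $\psi\mapsto\psi(0)$ is injective. Hence one of them has $\psi^+(0)\ne0$. Choose $Q_*$ and $R_*$ such that
\[
\psi^+(0)\Lambda_0^+Q_*=\mu_0\psi_4(0),\qquad R_*=R_0+\psi^+(1)\Lambda_0^+ .
\]
In the mode $\X_*$, the conditions~\eqref{dom} give $\psi(0)\Lambda_0w(0)=0$ and $\psi(1)\Lambda_0w(1)=-\int_0^1k(1,\xi)w(\xi)\dd\xi$. The functional $m(w)=\int_0^1\psi w\dd x$ therefore satisfies
\[
m(\mathcal{A}w)=\int_0^1(\psi'\Lambda_0+\psi\Theta_0)w\dd x-\big[\psi\Lambda_0w\big]_0^1=s\,m(w).
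\]
By density, a stay of length $t$ in this mode multiplies $m(w)$ by $\e^{st}$, for every $w\in L^2$.

Pick $w^0$ with $m(w^0)=2$. Pick $h>0$ such that the nominal solution from $w^0$ has $m\ge1$ on $[0,h]$. Let $T$ be the first time at which $\sigma=j$. For a finite homogeneous chain, $\Prob(\sigma(t)=j)$ is positive either for all $t>0$ or for none. Hence $q=\Prob(T\le h)>0$.

The exit rate from $j$ is at most $s$. By the strong Markov property, the event that $T\le h$ and $\sigma=j$ on $[T,T+t]$ has probability at least $q\e^{-st}$. On this event, $m(w(t))\ge\e^{s(t-h)}$ if $t\ge h$. Since $m(w(t))^2\le\|\psi\|^2p(t)$, we conclude that
\[
\|\psi\|^2\,\E(p(t))\ge q\,\e^{-st}\e^{2s(t-h)}\longrightarrow\infty.\qedhere
\]
\end{proof}

Choose $j$ with $\kappa_j=\kappa$. For every homogeneous chain, the supremum of the thresholds valid for all choices of modes then lies between $\delta\kappa$ and $C_*\kappa$, where $C_*$ depends only on the nominal design, $r$ and $\tau^\star$.

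Knowing the modes in advance does not remove the dependence on the chain. Take $r=2$, $\X_1=\X_0$, $\X_2=\X_*$ and $\sigma(0)=1$, with rates $\tau_{12}=\theta\in(0,\tau^\star]$ and $\tau_{21}=\tau^\star$. The expected mismatch is at most $C_*\theta/(\theta+\tau^\star)$, which tends to $0$ with $\theta$. Yet the closed loop is mean-square unstable for every $\theta$. So, in general, no positive threshold depends only on $\X_0$, the set of modes, $r$ and $\tau^\star$.

The value proposed in~\cite[eq.~(67)]{zay} depends only on these data. The step that fails is the identity just before equation~(62) there. It averages the generator with the unconditional probabilities of the modes, as if $\X(t)$ and $w(\cdot,t)$ were independent. In the example, the state is large on the rare paths that remain in $\X_*$.

\section{Conclusions}

We proved the stabilization theorem of~\cite{zay} from one deterministic energy estimate and the inequality~\eqref{key}. The decay holds along almost every path, and the proof does not use the Markov property. For homogeneous chains, the threshold $\delta\kappa$ has the optimal order in $\kappa$ among thresholds that do not depend on the modes. A criterion that admits a fixed distant mode of arbitrarily small probability needs more information than the expected mismatch, such as the rate at which that mode is left.

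\appendix[Regularity of the Kernel]

\emph{Existence.} We recall the method of characteristics of~\cite{cvkb,dvk}. In this paragraph all coefficients are nominal and $\Theta$ is continuous. Put $s_i=(\lambda_ix+\mu\xi)/(\lambda_i+\mu)$ and write $(k\Theta)(x,\xi)=k(x,\xi)\Theta(\xi)$. The integral form of~\eqref{ker} is
\begin{align*}
k_i(x,\xi)&=-\frac{\Theta_{4i}(s_i)}{\lambda_i+\mu}
+\frac1\mu\int_{s_i}^x(k\Theta)_i\Big(s,\ \xi+\frac{\lambda_i}{\mu}(x-s)\Big)\dd s,\qquad i\le3,\\
k_4(x,\xi)&=\frac1\mu K(x-\xi,0)\Lambda^+Q
+\frac1\mu\int_{x-\xi}^x(k\Theta)_4(s,\ s-x+\xi)\dd s .
\end{align*}
Substituting the first line for $K(x-\xi,0)$ gives $k=g+\Gamma k$, where $g$ and $\Gamma$ are linear in $\Theta$. Every integral runs over part of $[0,x]$. In the norm $|k|_b=\sup_{\mathcal{T}}\e^{-bx}|k|$ we therefore have
\[
|\Gamma k|_b\le Cb^{-1}\sup|\Theta|\;|k|_b ,
\]
with $C$ independent of $b$ and $\Theta$. For large $b$, $\Gamma$ is a contraction. So there is a unique continuous solution, and it depends continuously on $\Theta$ in the supremum norm.

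If $\Theta$ is $C^1$, Leibniz's rule gives $|\nabla\Gamma k|_b\le C'(|k|_b+b^{-1}|\nabla k|_b)$, with $C'$ independent of $b\ge1$. For large $b$, $\Gamma$ is then also a contraction on $C^1(\mathcal{T})$ with the norm $|k|_b+b^{-1/2}|\nabla k|_b$. Thus $k$ is $C^1$.

\emph{Continuous nominal couplings.} Let $\Theta_0$ be continuous, and let the controller~\eqref{U} use the continuous kernel $k$ just constructed. The proofs of Lemma~\ref{lemwp} and Proposition~\ref{sharp} use only the boundedness of $k$, so they still apply.

Approximate $\Theta_0$ uniformly by a $C^1$ matrix $\tilde\Theta$ of the same block form, and let $\tilde k$ be its kernel. We have $\sup|\tilde k|\le M$ once $\tilde\Theta$ is close enough. Use $\tilde k$ in~\eqref{back}, \eqref{f} and~\eqref{V}, and leave the controller unchanged. Identity~\eqref{F} still holds. At $\X=\X_0$ its coefficients are now
\[
f_1=\Sigma_0^{-+}-\tilde\Sigma^{-+},\qquad f_2=0,\qquad f_3=\tilde k\,(\tilde\Theta-\Theta_0),
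\]
and $\beta(1)$ gains the term $\int_0^1(k-\tilde k)(1,\xi)w(\xi)\dd\xi$. Hence
\[
\|F\|+|\beta(1)|\le(\tilde c\,d+\eta)N,\qquad
\eta=(1+M)\sup|\tilde\Theta-\Theta_0|+\sup|\tilde k-k|,
\]
where $\tilde c$ depends only on $\X_0$ and $\tilde k$. The number $\varepsilon$ in~\eqref{delta} does not depend on $\tilde\Theta$. We fix $\tilde\Theta$ with $\eta\le\varepsilon/2$ and then take $\delta=\min\{\ell,\ \varepsilon/(2\tilde c)\}$. For $d\le\delta$ we again have $\|F\|+|\beta(1)|\le\varepsilon N$, and the proofs of Lemma~\ref{lemdecay} and Theorem~\ref{main} are unchanged.

\end{document}
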